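# Dimension-Free Rates for Private Convex Optimization with Sparse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\varepsilon,\delta)$-differentially private (DP) convex optimization when every individual gradient has at most $s$ nonzero entries. Ghazi, Guzmán, Kamath, Kumar and Manurangsi obtained excess risk $(s\ln d\ln(1/\delta))^{1/4}/\sqrt{\varepsilon n}$ in dimension $d$, and conjectured that a logarithmic dependence on $d$ is necessary already for mean estimation. We remove the dimension altogether. For empirical and population risk, with nonsmooth losses and any closed convex domain, we attain the rate
$$\sqrt{\frac{\sqrt{s\ln(1/\delta)}+\ln(1/\delta)\ln(2s)}{\varepsilon n}} .$$
This disproves the conjecture. For $\delta\le n^{-2}$ it determines the minimax risk up to constants whenever the first term in the numerator dominates. A new lower bound shows that the second term is necessary up to a factor $\ln\ln s$ when $d$ is large and $1/\delta$ is polynomial in $\varepsilon n$. Our method is noisy gradient descent on a set of coordinates that grows privately along the trajectory. For empirical risk we also give a version that is not told $s$.

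## 1 Introduction

In a model with a large embedding table, one training example touches few parameters. Standard DP gradient methods nevertheless perturb every parameter, and their error grows polynomially with the dimension $d$. This is unavoidable for general losses [1].

Ghazi et al. [11] showed that sparsity of individual gradients reduces this dependence to a logarithm. Under approximate DP, their upper and lower bounds differ by a factor $(\ln d)^{1/4}$ for convex optimization and $(\ln(d/s))^{1/4}$ for mean estimation. They conjectured that their mean estimation upper bound is the true rate, and asked whether prior knowledge of $s$ can be avoided. We address both questions.

### 1.1 Our Results

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/16$. We write
$$\ell=\ln(1/\delta),\qquad N=\varepsilon n,\qquad \alpha=\sqrt{\frac{\sqrt{s\ell}+\ell\ln(2s)}{N}},\qquad \alpha_*=\sqrt{\frac{\sqrt{s\ell}+\ell\ln \ell}{N}} .$$

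**Theorem 1.1.** *Consider convex $L$-Lipschitz losses with $s$-sparse subgradients on a closed convex set, with a known feasible point within distance $D$ of a minimizer. There are $(\varepsilon,\delta)$-DP algorithms for empirical risk minimization (ERM) and stochastic convex optimization (SCO) with expected excess risk $O(LD\alpha)$. They use $O(n^2)$ subgradient evaluations and $O(n)$ Euclidean projections.*

| Problem | Upper bound in [11] | New upper bound |
|---|---|---|
| Convex ERM | $(s\ell\ln d)^{1/4}/\sqrt N$ | $\alpha$ (Thm. 5.2) |
| SCO | $(s\ell\ln d)^{1/4}/\sqrt N$ | $\alpha$ (Thm. 7.1) |
| Mean estimation | $(s\ell\ln(d/s))^{1/4}/\sqrt N$ | $\alpha$ (Cor. 3.3) |
| ERM and mean estimation, $s$ unknown | left open | $\alpha_*$ (Thm. 6.1, Cor. 3.3) |

*Table 1: High-dimensional rates for $L=D=1$, up to constants.*

The rate is optimal or very nearly so (Corollary 4.4). Let $\delta\le n^{-2}$ and let $N$ be large.

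- If $\ell\ln^2\ell\le s\le d$, the minimax excess empirical risk is
$$\Theta\Big(LD\min\Big\{1,\ \frac{(s\ell)^{1/4}}{\sqrt N},\ \frac{\sqrt{d\ell}}N\Big\}\Big).$$
- If $d\ge N^3$ and $1/\delta$ is polynomial in $N$, then $\min\{1,\alpha\}$ is optimal for every $s$ up to a factor $O(\sqrt{\ln\ln\ln N})$. For small $s$ this requires a lower bound stronger than the bound $(s\ell)^{1/4}/\sqrt N$ of [11].

The conjecture of [11] fails even when $d$ and $1/\delta$ are polynomial in $n$. Take $\varepsilon=1$, $\delta=n^{-2}$, $d=n^3$ and $s=\lfloor n^2/\ell^2\rfloor$. The conjectured lower bound $\sqrt{s\ell\ln(d/s)}/N$ is then of constant order, whereas $\alpha\to0$.

Up to constants, Theorem 1.1 is at least as strong as the earlier rate whenever $\ln d\gtrsim\ell$ or $s\ge\ell\ln^2\ell$. If both conditions fail, the earlier rate can be smaller.

The logarithm in the optimization bounds of [11] is the price of controlling a noise vector in $\ell_\infty$. We add noise only on selected coordinates, and we control the discarded part of the gradients in $\ell_2$, averaged over time. The difficulty is that the support of an example's gradient may change at every step, so selection must run alongside optimization. Section 3 gives a selection rule whose guarantees depend on neither $d$ nor the number of steps. Section 4 proves the lower bounds. Sections 5–7 treat ERM, unknown sparsity and SCO.

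### 1.2 Related Work

The closest work is [11], whose setting we adopt. Selecting coordinates before adding noise was proposed for sparse gradients in [21, 12]. Without sparsity, the optimal rates are $\sqrt{d\ell}/N$ for ERM and $\sqrt{d\ell}/N+1/\sqrt n$ for SCO [1, 2, 14].

Selecting frequent items from a fixed dataset is called partition selection or set union [17, 13, 6, 8]. Gaussian thresholding lets one trade $\ln d$ for $\ln(s/\delta)$ in mean estimation, which gains nothing when these quantities are comparable. The idea of selecting an item by a count-dependent coin appears in Desfontaines et al. [6]. Harrison and Manurangsi [15] extend it to weighted counts under approximate Rényi DP. Dick, Joseph and Raman [7] measure the quality of a selected set by the mass it misses. We use these ideas for adaptive queries in which each individual may contribute to every round.

Cardoso and Rogers [5] treat streaming selection under event-level privacy, with logarithmic losses in the horizon. Our privacy accounting along each transcript is in the spirit of [10, 16]. The passage from ERM to SCO adapts the localization method of Feldman, Koren and Talwar [9]. As in [11], boosting uses the private selection method of Liu and Talwar [18].

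### 1.3 Future Directions

A gap of order $\sqrt{\ln\ln s}$ remains for $1\ll s\ll\ell\ln^2\ell$. For small $s$ we also do not determine the rate when $d$ is small or $\delta$ is superpolynomially small. Finally, our algorithm uses full batches, and it would be useful to attain the same risk with nearly linearly many gradient evaluations.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $x|_A$ for the vector $x$ with its entries outside $A$ set to zero. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $C$ denotes an absolute constant that may change between occurrences.

Two datasets in $\mathcal Z^n$ are neighbors if they differ in one entry. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.

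Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. ERM minimizes $F_S(x)=\frac1n\sum_if(x,z_i)$ over $\mathcal X$. SCO minimizes $F_{\mathcal D}(x)=\mathbb E_{z\sim\mathcal D}f(x,z)$, given $S\sim\mathcal D^n$. We assume:

- **(A.1)** A known $x^0\in\mathcal X$ is within distance $D$ of a minimizer $x^*$ of the objective.
- **(A.2)** Each $f(\cdot,z)$ is convex, with a fixed measurable choice of subgradients satisfying $\|\nabla f(x,z)\|\le L$.
- **(A.3)** $\|\nabla f(x,z)\|_0\le s$ for all $x$ and $z$.

As in [11], the upper bounds need only the consequence $\|\nabla f(x,z)\|_1\le L\sqrt s$ of (A.3). In mean estimation, the data are $s$-sparse vectors of norm at most $L$, and we estimate $\bar z=\frac1n\sum_iz_i$ in Euclidean norm.

**Fact 2.1 (Group privacy).** If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $S,S'$ differ in at most $r$ entries, then $\Pr[\mathcal A(S)\in E]\le e^{r\varepsilon}(\Pr[\mathcal A(S')\in E]+r\delta)$.

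**Fact 2.2 (Stability [3, 19]).** Assume (A.2), and fix $x'$ and $\lambda>0$. If $S\sim\mathcal D^n$ and $y$ minimizes $F_S(x)+\frac\lambda2\|x-x'\|^2$ over $\mathcal X$, then $\mathbb E[F_{\mathcal D}(y)-F_S(y)]\le4L^2/(\lambda n)$.

**Fact 2.3 (Private selection [18, Thm. 3.4]).** Suppose a trial returning a candidate and a score is $(\varepsilon_1,\delta_1)$-DP. Repeat it independently, stopping after each trial with probability $p$, and after $K$ trials at the latest. Releasing the candidate with the best score is $(3\varepsilon_1+3\sqrt{2\delta_1},\ K\sqrt{2\delta_1}+e^{-pK})$-DP.

## 3 Upper Bounds for Adaptive DP Mean Estimation with Sparse Data

We construct an oracle that answers $T$ adaptive mean queries. In round $t$ it receives a map $q_t:\mathcal Z\to\mathbb R^d$ and a set $B_t\subseteq[d]$, both determined by its earlier outputs. We assume $\|q_t(z)\|\le L$ and $\|q_t(z)\|_1\le L\sqrt s$ for every $z$.

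There are two parameter settings:

- *Oblivious:* $h=\ln(50\ell)$ and $\gamma=h\sqrt\ell$. This does not use $s$.
- *Small sparsity,* available when $s\le\ell$: $h=3+\ln s$ and $\gamma=\sqrt s$.

In both, $h\ge3$ and $\gamma\le h\sqrt\ell$. Put $\bar\alpha^2=(\sqrt{s\ell}+\ell h)/N$. The oblivious setting has $\bar\alpha\lesssim\alpha_*$. The *tuned* choice uses the small-sparsity setting if $s\le\ell$ and the oblivious one otherwise, and has $\bar\alpha\lesssim\alpha$.

Set $b=400\ell/\varepsilon$, $\theta=bh$ and $\sigma=16L\sqrt\ell/N$. For $V\ge0$ define
$$\rho(V)=\min\big\{\theta,\ \min\{V,b\}+(V-\theta)_+\big\},\qquad u(V)=50\ell\,\big(e^{-V/b}-e^{-h}\big)_+,$$
$$\phi(V)=\frac{\rho(V)^2}{\theta^2}\,e^{-u(V)}.$$
The function $\rho$ is 1-Lipschitz and satisfies $\min\{V,b\}\le\rho(V)\le\min\{V,\theta\}$. The function $\phi$ is nondecreasing, is at most $\min\{1,V/\theta\}$, and equals $1$ for $V\ge2\theta$.

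> **Algorithm 1: Growing-Support Oracle**
>
> Start with $A_0=\emptyset$ and $V_{0,j}=0$. In round $t=1,\dots,T$:
>
> 1. Let $w_{t,j}(z)=\min\{1,\gamma|q_t(z)_j|/L\}$, $\ c_{t,j}=\sum_iw_{t,j}(z_i)$ and $V_{t,j}=V_{t-1,j}+c_{t,j}/T$.
> 2. Let $\omega_{t,j}=\phi(V_{t,j})\,(1+c_{t,j}/\theta)/T$.
> 3. For each $j\notin A_{t-1}$, toss an independent coin with heads probability $\omega_{t,j}/(1+\omega_{t,j})$. Form $A_t$ by adding to $A_{t-1}$ the coordinates that come up heads.
> 4. Let $g_t=\frac1n\sum_iq_t(z_i)$ and draw $\xi_t\sim\mathsf N(0,T\sigma^2I)$. Output $A_t$ and $\hat g_t=(g_t+\xi_t)|_{A_t\cup B_t}$.

Each factor in the odds $\omega$ has a purpose. The square $\rho^2$ makes the privacy cost quadratic in an individual's contribution, as for Gaussian noise. The factor $e^{-u}$ suppresses coordinates held by few individuals. The factor $1+c/\theta$ speeds up selection when mass arrives in a burst.

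### 3.1 Privacy

**Lemma 3.1.** *The full transcript of Algorithm 1 is $(\varepsilon,\delta)$-DP. In the oblivious setting, this requires only $\|q_t(z)\|\le L$.*

*Proof.* Fix neighbors $S,S'$, with transcript laws $P,Q$. Primed quantities are computed from $S'$ along the same transcript. Define
$$\kappa_{t,j}=|c_{t,j}-c'_{t,j}|\le1,\qquad v_{t,j}=\frac1T\sum_{r\le t}\kappa_{r,j},\qquad v_j=v_{T,j}.$$
Then $|V_{t,j}-V'_{t,j}|\le v_{t,j}\le v_j\le1$. The quantities $c,V,\omega,\kappa,v$ with round index $t$ are determined by the transcript before round $t$. The vectors $w_t(z)$ are nonnegative and have norm at most $\gamma$. Hence, using convexity for the second bound,
$$\|\kappa_t\|^2\le2\ell h^2,\qquad\|v\|^2\le2\ell h^2. \tag{1}$$

Call $(t,j)$ *early* if $\min\{V_{t,j},V'_{t,j}\}<2\theta$. For fixed $j$, the early rounds form an initial segment, throughout which $V,V'\le3\theta$. Therefore
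$$\sum_{t:\,(t,j)\text{ early}}\frac{1+c_{t,j}/\theta}T\le4, \tag{2}$$
and the same holds for $c'$.

**Low pairs.** Call $(t,j)$ *low* if $\min\{V_{t,j},V'_{t,j}\}\le b\,v_{t,j}$. Such a pair is early and has $V,V'\le2bv_j\le2b$. Since $u(2b)\ge50\ell(e^{-2}-e^{-3})\ge4\ell$, both $\phi(V)$ and $\phi(V')$ are at most $(2v_j/h)^2\delta^4$. By (1) and (2), every transcript satisfies
$$\max\Big\{\sum_{\text{low}}\omega_{t,j},\ \sum_{\text{low}}\omega'_{t,j}\Big\}\le32\ell\delta^4\le\delta/4. \tag{3}$$

**Log-odds of the other pairs.** Fix a pair that is not low, and abbreviate $\rho=\rho(V)$, $\rho'=\rho(V')$ and $u=u(V)$. Both $\rho$ and $\rho'$ are positive and at least $bv_{t,j}$. Put
$$u_0=50\ell e^{-h},\qquad \eta=\exp\Big(\frac{\min\{V,\theta\}-\min\{V',\theta\}}b\Big)-1 .$$
Then $|\eta|\le2v_{t,j}/b$ and $u(V')-u(V)=(u+u_0)\eta$. Thus $\ln(\omega/\omega')=\Delta+\Delta^\circ$, where
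$$\Delta=2\ln\frac\rho{\rho'}+\big(u+\min\{u_0,1\}\big)\eta+\ln\frac{\theta+c}{\theta+c'},\qquad\Delta^\circ=(u_0-1)_+\,\eta .$$

If the pair is not early, then $\rho=\rho'$ and $\eta=0$. If $\eta\ne0$, then $V\le\theta+1$, so $\rho\le2b$ and $|\eta|\le4v_{t,j}/\rho$. Using $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$, we obtain
$$|\Delta|\le(8+4u)\frac{v_{t,j}}\rho\mathbf 1_{\text{early}}+\frac{2\kappa_{t,j}}{\theta+c}\le\frac{10+4u}b .$$

Let $a=b/50=8\ell/\varepsilon$. Then $e^{a|\Delta|}\le2e^{u/4}$. Since $(8+4u)^2e^{-3u/4}\le70$ for $u\ge0$,
$$\omega\Delta^2e^{a|\Delta|}\le\frac{280\,v_j^2}{\theta^2}\cdot\frac{1+c/\theta}T\,\mathbf 1_{\text{early}}+\frac{16\,\kappa_{t,j}^2}{T\theta^2}.$$
Summing with (1) and (2) gives, on every transcript,
$$a^2\sum_{\text{not low}}\omega\Delta^2e^{a|\Delta|}\le\frac{2272\,a^2\ell}{b^2}\le\ell. \tag{4}$$

**Privacy loss.** Let $\psi(y)=\ln(1+e^y)$, so that $0\le\psi'(y),\psi''(y)\le e^y$. Consider a coin $X\in\{0,1\}$ tossed at a pair that is not low, and put $y=\ln\omega$ and $y'=\ln\omega'$. Its log-likelihood ratio is $Y+Y^\circ$, where
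$$Y=X\Delta-\psi(y)+\psi(y-\Delta),\qquad Y^\circ=X\Delta^\circ-\psi(y'+\Delta^\circ)+\psi(y').$$

Convexity of $\psi$ gives $Y^\circ\le(X+\omega')|\Delta^\circ|$. Each coordinate comes up heads at most once, and $\Delta^\circ$ vanishes outside early pairs. So (2) implies
$$\sum Y^\circ\le10\,(u_0-1)_+\|v\|_1/b\le\varepsilon/8.$$
For the last step, the oblivious setting has $u_0=1$. The other setting has $u_0\le2.5\,\ell/s$ and $\|w_t(z)\|_1\le s$, whence $\|v\|_1\le2s$.

Conditionally on the past, Taylor's theorem gives
$$\ln\mathbb E_Pe^{aY}=\psi(y+a\Delta)-\psi(y)+a\big[\psi(y-\Delta)-\psi(y)\big]\le a^2\omega\Delta^2e^{a|\Delta|},$$
because the linear terms cancel and $a\ge1$. Conditionally on the past and on $A_t$, the log-likelihood ratio $G_t$ of the Gaussian output satisfies
$$\ln\mathbb E_Pe^{aG_t}\le\frac{a(a+1)}2\cdot\frac{(2L/n)^2}{T\sigma^2}\le\frac\ell T .$$

Let $Z=\sum Y+\sum_tG_t$, and let $\Gamma$ be the sum of all these conditional log-moment generating functions. The tower property gives $\mathbb E_Pe^{aZ-\Gamma}=1$, and (4) gives $\Gamma\le2\ell$ on every transcript. Hence $P[Z>\varepsilon/2]\le e^{2\ell-a\varepsilon/2}=\delta^2$.

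Let $\mathcal G$ be the event that $Z\le\varepsilon/2$ and no low coin comes up heads. By (3), $P(\mathcal G^c)\le\delta^2+\delta/4$. On $\mathcal G$, the low coins contribute at most $\sum_{\text{low}}\ln(1+\omega')\le\delta/4$ to the log-likelihood ratio. The whole log-likelihood ratio is therefore at most $\varepsilon+\delta/4$ on $\mathcal G$. For every event $E$,
$$e^\varepsilon Q(E)\ge e^{-\delta/4}P(E\cap\mathcal G)\ge P(E)-\delta^2-\delta/2\ge P(E)-\delta.\qquad\blacksquare$$

### 3.2 Accuracy

Define the *missed mass* $M\in\mathbb R^d$ by $M_j=\frac1T\sum_t|g_{t,j}|\,\mathbf 1\{j\notin A_t\}$.

**Lemma 3.2.** *For every dataset and every adaptive sequence of queries,*
$$\mathbb E|A_T|\le\frac{N}{200}\sqrt{s/\ell}\qquad\text{and}\qquad\sigma^2\,\mathbb E|A_T|+\mathbb E\|M\|^2\lesssim L^2\bar\alpha^2 .$$

*Proof.* Scale so that $L=1$. The properties of $\phi$ give
$$\sum_t\omega_{t,j}\le\phi(V_{T,j})+V_{T,j}/\theta\le2V_{T,j}/\theta.$$
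Also $\sum_jV_{T,j}\le n\gamma\sqrt s\le nh\sqrt{s\ell}$. This proves the first claim, and hence $\sigma^2\mathbb E|A_T|\lesssim\sqrt{s\ell}/N$.

To bound $M$, let $p_{t,j}=\frac1n\sum_iq_t(z_i)_j^2/w_{t,j}(z_i)$, with $0/0=0$. Cauchy–Schwarz and the definition of $w$ give
$$g_{t,j}^2\le\frac{c_{t,j}\,p_{t,j}}n,\qquad\sum_jp_{t,j}\le1+\frac{\sqrt s}\gamma. \tag{5}$$
Fix $j$, and split $M_j=M_j^-+M_j^+$ into the rounds with $V_{t,j}<2\theta$ and the remaining rounds. Another application of Cauchy–Schwarz gives
$$(M_j^-)^2\le\frac{2\theta}{nT}\sum_tp_{t,j}.$$

In the remaining rounds, the queries may target coordinates that happen to be unselected. We handle this with a martingale form of Hardy's inequality. Let
$$m_t=\frac{|g_{t,j}|}T\mathbf 1\{V_{t,j}\ge2\theta\},\qquad I_t=\mathbf 1\{j\notin A_t\},\qquad H_t=\sum_{r\le t}m_rI_r ,$$
so that $H_T=M_j^+$. Consider the potential $(1+I_t)H_t^2$, which starts at zero. It does not change in round $t$ if $I_{t-1}=0$. Otherwise, writing $H=H_{t-1}$ and $\omega=\omega_{t,j}$, its conditional expected increment is
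$$\frac{\omega H^2+2(H+m_t)^2}{1+\omega}-2H^2=\frac{-\omega H^2+4Hm_t+2m_t^2}{1+\omega}.$$

This is nonpositive if $m_t=0$. If $m_t>0$, then $\omega\ge c_{t,j}/(T\theta)>0$. Maximizing over $H$ and using (5) bounds the increment by $4m_t^2/\omega\le4\theta p_{t,j}/(nT)$. Thus
$$\mathbb E(M_j^+)^2\le\frac{4\theta}{nT}\,\mathbb E\sum_tp_{t,j}.$$
Summing over $j$ yields $\mathbb E\|M\|^2\le\frac{12\theta}n(1+\sqrt s/\gamma)$, which is $O(\bar\alpha^2)$ in both settings. $\blacksquare$

**Corollary 3.3.** *There is an $(\varepsilon,\delta)$-DP mean estimator with $\mathbb E\|\hat z-\bar z\|^2\lesssim L^2\alpha^2$. There is also one that is not given $s$ and has $\mathbb E\|\hat z-\bar z\|^2\lesssim L^2\alpha_*^2$.*

*Proof.* Take $T=1$, $q_1(z)=z$, $B_1=\emptyset$ and $\hat z=\hat g_1$. The mean squared error is $\sigma^2\mathbb E|A_1|+\mathbb E\|M\|^2$. $\blacksquare$

## 4 Lower Bounds

By scaling, take $L=D=1$. We use the losses $f(x,z)=-\langle x,z\rangle$ on the unit ball, where $z$ is $s$-sparse and $\|z\|\le1$. The excess empirical risk of $x$ is $\|\bar z\|-\langle x,\bar z\rangle$.

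Let $\mathcal E$ be the minimax expected value of this quantity over $(3\varepsilon,40\delta)$-DP algorithms. For such algorithms and datasets differing in at most $r$ entries, Fact 2.1 reads
$$\Pr[\mathcal A(S)\in E]\le e^{3\varepsilon r}\big(\Pr[\mathcal A(S')\in E]+40r\delta\big). \tag{6}$$
Throughout this section, $\delta\le n^{-2}$ and $N$ exceeds a sufficiently large constant.

**Lemma 4.1.** *The minimax expected errors of $(\varepsilon,\delta)$-DP ERM, mean estimation and SCO are all at least $\mathcal E/2$.*

*Proof.* The claim for ERM is immediate. Given a mean estimate $\hat z$, a maximizer of $\langle x,\hat z\rangle$ over the ball has excess risk at most $2\|\hat z-\bar z\|$.

Given an SCO algorithm, run it on $n$ independent uniform draws from $S$. Its population objective is then $F_S$, so it remains to check privacy. Let $p,p'$ be the probabilities of an output event under two neighbors. Let $p_0$ be its probability when all draws come from their common entries.

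The differing entry is drawn $k\sim\mathrm{Bin}(n,1/n)$ times. Fact 2.1 gives
$$p\le\mathbb E[e^{k\varepsilon}(p_0+k\delta)]\le e^{2\varepsilon}p_0+16\delta,\qquad p'\ge\mathbb E[e^{-k\varepsilon}p_0-k\delta]\ge e^{-\varepsilon}p_0-\delta .$$
Hence $p\le e^{3\varepsilon}p'+40\delta$. $\blacksquare$

### 4.1 Lower Bounds for Large Sparsity

The next rate is the mean estimation lower bound of [11]. We prove it directly for linear losses, so that it applies to all three problems. The argument combines their block construction with fingerprinting [4] and row duplication [20].

**Proposition 4.2.** *If $400\ell\le s\le d$, then $\mathcal E\gtrsim\min\{1,(s\ell)^{1/4}/\sqrt N,\sqrt{d\ell}/N\}$.*

*Proof.* Define the positive integers
$$r=\min\Big\{n,\Big\lfloor\frac\ell{12\varepsilon}\Big\rfloor\Big\},\quad m=\Big\lfloor\min\Big\{\frac nr,\frac{\sqrt{s/\ell}}{20}\Big\}\Big\rfloor,\quad K=\Big\lfloor\min\Big\{\frac n{mr},\frac ds\Big\}\Big\rfloor .$$
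Take $K$ disjoint blocks of $s$ coordinates. For block $k$, draw $p_k$ uniformly from $[-1,1]^s$. Then draw $y_{k,1},\dots,y_{k,m}\in\{\pm1\}^s$ with independent entries and mean $p_k$. The dataset contains $r$ copies of each $y_{k,i}/\sqrt s$, placed in block $k$, and is padded with zero rows. By Jensen's inequality,
$$\mathbb E\|\bar z\|\ge\frac{\mathbb E\|\bar z\|_1}{\sqrt{Ks}}\ge\frac{mr\sqrt K}{2n}.$$

Let $\hat x$ be the algorithm's output. Fix one coordinate, with bias $p$, signs $y_1,\dots,y_m$ and output entry $x$. The polynomial $\chi(p)=\mathbb E[x\mid p]$ satisfies $(1-p^2)\chi'(p)=\mathbb E[x\sum_i(y_i-p)\mid p]$. Integration by parts gives $\mathbb E[x\sum_i(y_i-p)]=2\mathbb E[xp]$.

Write $\hat x_k$ for block $k$ of $\hat x$, and put $Z_{k,i}=\langle\hat x_k,y_{k,i}-p_k\rangle$. Summing the last identity over coordinates yields
$$\mathbb E\langle\hat x,\bar z\rangle=\frac{r(1+m/2)}{n\sqrt s}\sum_{k,i}\mathbb EZ_{k,i}.$$

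If the copies of $y_{k,i}$ are replaced by zeros, Hoeffding's inequality gives $\Pr[Z_{k,i}>\sqrt{2\ell}\,\|\hat x_k\|]\le\delta$. By (6), this probability is at most $41r\delta^{3/4}$ on the actual dataset. Since $Z_{k,i}\le2\sqrt s$ and $mrK\le n\le\delta^{-1/2}$,
$$\sum_{k,i}\mathbb EZ_{k,i}\le m\sqrt{2\ell K}+82\sqrt s\,\delta^{1/4}\le\sqrt{sK}/6 .$$
Thus $\mathbb E\langle\hat x,\bar z\rangle\le mr\sqrt K/(4n)$, and $\mathcal E\ge mr\sqrt K/(4n)$. The claim follows because $mr\asymp\min\{n,\sqrt{s\ell}/\varepsilon\}$. $\blacksquare$

### 4.2 Lower Bounds for Small Sparsity

A packing argument hides a coordinate that occurs in about $\ln N/\varepsilon$ rows. We hide coordinates with much larger counts by arranging them in a random hierarchy and using privacy once at each level.

**Theorem 4.3.** *If $s\le\ln^2N$ and $d\ge N^3$, then*
$$\mathcal E\gtrsim\sqrt{\frac{\ln N}N\cdot\frac{\ln(2s)}{\ln\ln(16s)}} .$$

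*Proof.* Let $R\ge0$ be the largest integer with $(2R+2)^R\le s$, and let $k=2R+2$. Maximality gives $R+1\gtrsim\ln(2s)/\ln\ln(16s)$. Decrease $s$ to $k^R$, and set
$$r=\Big\lfloor\frac{\ln N}{30\varepsilon}\Big\rfloor,\qquad m=\Big\lfloor\frac n{2(R+1)^2r}\Big\rfloor,\qquad I=(2R+1)ms .$$
As $N\to\infty$, both $m$ and $I$ are $N^{1+o(1)}$, while $k=N^{o(1)}$ and $r\delta\le N^{-2+o(1)}$.

**The dataset.** Each level $i=0,\dots,R$ has an ordered list of $(2R+1-i)ms/k^i$ *bundles*.

- List $0$ consists of $I$ coordinates sampled uniformly without replacement from $[d]$.
- For $i\ge1$, list $i$ is a uniformly random sequence of disjoint $k$-subsets of the positions in list $i-1$. The bundles at these $k$ positions are the *children* of the new bundle.

The lists are drawn independently. A level-$i$ bundle covers $k^i$ coordinates through its descendants. A bundle with no parent is a *root*. Every level below $R$ has at least $m$ roots, and every level-$R$ bundle is a root.

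Cut list $i$ into consecutive groups of $s/k^i$ bundles. Each group covers $s$ coordinates. Include $r$ copies of its indicator vector, divided by $\sqrt s$. This uses at most $(R+1)(2R+1)mr\le n$ rows, and we pad with zero rows.

**No root is marked.** Given the output $\hat x$, mark coordinate $j$ if $\hat x_j>1/(2\sqrt I)$. At most $4I$ coordinates are marked. A level-0 bundle is marked if its coordinate is. A higher bundle is marked if at least two of its children are.

For a position $\pi$ in list $i$, let $E_\pi$ be the event that its bundle is a marked root and, if $i\ge1$, no root of level $i-1$ is marked. If any root is marked, then $E_\pi$ occurs for a marked root of lowest level.

Condition on all list entries except the one at $\pi$. This determines whether $\pi$ is a root, and we may suppose it is. The remaining entry then affects only $r$ rows. After these rows are replaced by zeros, the output is independent of that entry. We bound the probability of $E_\pi$ in this modified experiment.

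- If $i=0$, the entry is uniform on at least $d-I$ coordinates. The probability is at most $4I/(d-I)$.
- If $i\ge1$, the entry is a uniform $k$-subset $B$ of the set $U$ of level-$(i-1)$ bundles unused by the other entries. Here $|U|\ge m$, and the roots of level $i-1$ are exactly $U\setminus B$. The set $W$ of marked members of $U$ is independent of $B$. The event $E_\pi$ requires $|W|\ge2$ and $W\subseteq B$, which has probability at most $(k/m)^2$.

Apply (6) for each value of the entry and average. There are at most $2I$ positions. On the actual dataset, the probability that some root is marked is therefore at most
$$2I\,N^{1/10}\Big(\frac{4I}{d-I}+\frac{k^2}{m^2}+40r\delta\Big)\le N^{-9/10+o(1)}\le\frac12 .$$

**The error.** Suppose no root is marked. An unmarked bundle has at most one marked child. By induction, at most a fraction $i/k$ of the coordinates of an unmarked level-$i$ bundle are marked. The level-$R$ bundles cover $(R+1)ms\ge I/2$ coordinates. As $R/k<1/2$, at least $I/4$ of these are unmarked.

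On the coordinates covered by level $R$, the vector $\bar z$ takes its maximum value $(R+1)r/(n\sqrt s)$. Its support has size $I$, so $x^*=\bar z/\|\bar z\|$ is at least $1/\sqrt I$ on these coordinates. Hence $\|\hat x-x^*\|^2\ge1/16$, and
$$\|\bar z\|-\langle\hat x,\bar z\rangle\ge\tfrac12\|\bar z\|\,\|\hat x-x^*\|^2\ge\|\bar z\|/32 .$$
Finally, $\|\bar z\|^2\ge(R+1)^3mr^2/n^2\gtrsim(R+1)\ln N/N$. $\blacksquare$

**Corollary 4.4.** *Let $\delta\le n^{-2}$, let $s\le d$, and let $N$ be sufficiently large.*

*(a) If $s\ge\ell\ln^2\ell$, the minimax expected errors of ERM and mean estimation are of order $\min\{1,(s\ell)^{1/4}/\sqrt N,\sqrt{d\ell}/N\}$. For SCO, add $1/\sqrt n$.*

*(b) Fix $c\ge2$. If $\delta\ge N^{-c}$ and $d\ge N^3$, all three errors lie between $\min\{1,\alpha\}/\sqrt{\ln\ln\ln N}$ and $\min\{1,\alpha\}$, up to constants. These constants and the threshold on $N$ may depend on $c$.*

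*Proof.* The upper bounds follow from Theorem 1.1, Corollary 3.3, the trivial algorithm and the dense rates. The dense rates are attained by the Gaussian mechanism for means and by [14] for optimization.

In (a), $\ell\ln(2s)\lesssim\sqrt{s\ell}$ and $s\ge400\ell$. So Lemma 4.1 and Proposition 4.2 match the upper bounds, together with the nonprivate $\Omega(1/\sqrt n)$ bound for SCO.

In (b), $\ell\asymp\ln N$. If $s>\ln^2N$, apply (a). Otherwise, Theorem 4.3 accounts for the term $\ell\ln(2s)$ up to a factor $O(\ln\ln\ln N)$. The term $\sqrt{s\ell}$ is either $O(\ell)$ or covered by Proposition 4.2. $\blacksquare$

## 5 A Growing-Support Method for DP-ERM with Sparse Gradients

We now run proximal gradient descent with Algorithm 1 as its oracle. Against a fixed comparator, the discarded gradients matter only through the missed mass $M$. Projection onto $\mathcal X$, however, can make an iterate large on unselected coordinates. We therefore use $B_t$ to measure all large coordinates of the iterate as well. A small extra regularizer pays for the added noise.

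Translate coordinates so that $x^0=0$. This does not affect gradient sparsity.

> **Algorithm 2: Growing-Support Gradient Descent** (parameters $\lambda\ge0$, $\mu>0$)
>
> Set $T=\lceil N\rceil$ and $x_1=0$. For $t=1,\dots,T$:
>
> 1. Obtain $\hat g_t$ from Algorithm 1 with $q_t(z)=\nabla f(x_t,z)$ and $B_t=\{j:|x_{t,j}|>\sigma/\mu\}$.
> 2. Let $x_{t+1}$ be the Euclidean projection of $(\mu Tx_t-\hat g_t)/(\mu T+\mu+\lambda)$ onto $\mathcal X$.
>
> Return $\bar x=\frac1T\sum_{t=1}^Tx_t$.

**Lemma 5.1.** *Assume (A.2) and (A.3). Algorithm 2 is $(\varepsilon,\delta)$-DP. With $\Phi(x)=F_S(x)+\frac\lambda2\|x-x^0\|^2$, for every $S$ and every $y\in\mathcal X$,*
$$\mathbb E\,\Phi(\bar x)\le\Phi(y)+2\mu\|y-x^0\|^2+\frac{CL^2\bar\alpha^2}\mu .$$

*Proof.* Privacy follows from Lemma 3.1 by post-processing.

Let $\Psi(x)=\frac{\lambda+\mu}2\|x\|^2$. The point $x_{t+1}$ minimizes $\langle\hat g_t,x\rangle+\Psi(x)+\frac{\mu T}2\|x-x_t\|^2$ over $\mathcal X$. Strong convexity and Young's inequality give
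$$\langle\hat g_t,x_t-y\rangle+\Psi(x_{t+1})-\Psi(y)\le\frac{\mu T}2\big(\|x_t-y\|^2-\|x_{t+1}-y\|^2\big)+\frac{\|\hat g_t\|^2}{2\mu T}.$$
Average over $t$ and use $\Psi(x_1)=0\le\Psi(x_{T+1})$:
$$\frac1T\sum_t\big[\langle\hat g_t,x_t-y\rangle+\Psi(x_t)\big]\le\Big(\frac\lambda2+\mu\Big)\|y\|^2+\frac1{2\mu T^2}\sum_t\|\hat g_t\|^2. \tag{7}$$

**Noise.** Since $|B_t|\le\mu^2\|x_t\|^2/\sigma^2$,
$$\mathbb E\|\hat g_t\|^2\le L^2+T\sigma^2\,\mathbb E|A_T|+T\mu^2\,\mathbb E\|x_t\|^2 .$$
In (7), the last of these terms contributes $\frac\mu{2T}\sum_t\mathbb E\|x_t\|^2$. This cancels the part $\frac\mu2\|x_t\|^2$ of $\Psi(x_t)$ on the left.

**Bias.** Let $g_t^\perp=g_t-g_t|_{A_t\cup B_t}$. The noise $\xi_t$ is independent of the past and of $A_t$, so
$$\mathbb E\langle g_t,x_t-y\rangle=\mathbb E\langle\hat g_t,x_t-y\rangle+\mathbb E\langle g_t^\perp,x_t-y\rangle.$$
The vector $g_t^\perp$ vanishes on $B_t$, and hence $\langle g_t^\perp,x_t\rangle\le\|g_t\|_1\sigma/\mu\le L\sqrt s\,\sigma/\mu$. It also vanishes on $A_t$, and hence
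$$-\frac1T\sum_t\langle g_t^\perp,y\rangle\le\sum_jM_j|y_j|\le\mu\|y\|^2+\frac{\|M\|^2}{4\mu}.$$

Combining these bounds with (7) and convexity,
$$\mathbb E\,\Phi(\bar x)-\Phi(y)\le2\mu\|y\|^2+\frac1\mu\Big(\frac{L^2}{2T}+\frac{\sigma^2\mathbb E|A_T|}2+L\sqrt s\,\sigma+\frac{\mathbb E\|M\|^2}4\Big).$$
Each term in parentheses is $O(L^2\bar\alpha^2)$, by Lemma 3.2 and the choices of $T$ and $\sigma$. $\blacksquare$

**Theorem 5.2.** *Assume (A.1)–(A.3). With tuned parameters, $\lambda=0$ and $\mu=L\alpha/D$, Algorithm 2 is $(\varepsilon,\delta)$-DP and satisfies $\mathbb EF_S(\bar x)-F_S(x^*)\lesssim LD\alpha$.*

*Proof.* Take $y=x^*$ in Lemma 5.1. $\blacksquare$

**Remark 5.3.** If $\mathcal X$ is $\mathbb R^d$ or a Euclidean ball centered at $x^0$, then $x_{t+1}-x^0$ is supported on $A_t$ by induction. The output then changes only $O(N\sqrt{s/\ell})$ parameters in expectation. Since $\phi(0)=0$, coordinates that never occur in a gradient need not be visited. The number of arithmetic operations is thus polynomial in $n$ and $s$, whatever the value of $d$.

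## 6 Boosting the Confidence and Adapting to Unknown Sparsity

In the oblivious setting, privacy does not depend on sparsity, and $s$ enters Algorithm 2 only through the scalar $\mu$. One application of private selection can therefore both tune $\mu$ and boost the success probability.

**Theorem 6.1.** *Assume (A.1)–(A.3), $\delta\le\min\{\varepsilon/10,1/n\}$ and $\delta\le\beta\le1/2$. There is an $(\varepsilon,\delta)$-DP algorithm, not given $s$, whose output satisfies $F_S(\hat x)-F_S(x^*)\lesssim LD\alpha_*$ with probability at least $1-\beta$.*

Since $\alpha_*\asymp\alpha$ for $s\ge\ell$, adaptation costs only a constant factor in that range.

*Proof.* Intersect $\mathcal X$ with the ball of radius $D$ around $x^0$. Set
$$G=\lceil\log_2n\rceil+1,\qquad p=\frac\beta{8G},\qquad K=\Big\lceil\frac{\ln(2/\delta)}p\Big\rceil,\qquad\delta_1=\Big(\frac\delta{4K}\Big)^2 .$$
Our assumptions give $\ln(1/\delta_1)\asymp\ell$.

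A trial draws $i$ uniformly from $\{0,\dots,G-1\}$. It runs Algorithm 2 in the oblivious setting, with budget $(\varepsilon/12,\delta_1)$, $\lambda=0$ and $\mu=2^{-i}L/D$. Its score is $F_S(\bar x)-F_S(x^0)+\mathsf{Lap}(24LD/N)$.

The noiseless score has sensitivity at most $2LD/n$, so a trial is $(\varepsilon/6,\delta_1)$-DP. Run the procedure of Fact 2.3 and return the candidate with the lowest score. The result is $(\varepsilon,\delta)$-DP.

If $\alpha_*\ge1$, every feasible point satisfies the claim. Otherwise, some $i$ has $\alpha_*/2\le2^{-i}\le\alpha_*$. Call a trial *good* if its excess risk is at most $CLD\alpha_*$. By Lemma 5.1 and Markov's inequality, each trial is good with probability at least $1/(2G)$.

The procedure ends without a good trial with probability at most $2Gp+e^{-K/(2G)}\le\beta/2$. With probability at least $1-\beta/2$, every Laplace variable has magnitude at most $24LD\ln(2K/\beta)/N\lesssim LD\alpha_*^2$. Outside these two failure events, the selected point has excess risk $O(LD\alpha_*)$. $\blacksquare$

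## 7 DP-SCO with Sparse Gradients via Localization

We follow the localization scheme of [9]. Lemma 5.1 has an extra term proportional to $\|y-x^0\|^2$, and we choose $\mu$ small enough for the regularizer to absorb it.

**Theorem 7.1.** *Under (A.1)–(A.3), there is an $(\varepsilon,\delta)$-DP algorithm with $\mathbb EF_{\mathcal D}(\hat x)-F_{\mathcal D}(x^*)\lesssim LD\alpha$.*

*Proof.* Note that $\alpha^2\ge1/n$. If $n=1$, return $x^0$. Otherwise, let $K=\lfloor\log_2n\rfloor$, and take disjoint subsamples $S_1,\dots,S_K$ of sizes $n_i=\lfloor n/2^i\rfloor\ge n/2^{i+1}$. Set $\lambda_i=4^iL\alpha/D$.

In phase $i$, run Algorithm 2 with tuned parameters on $S_i$, centered at $x^{i-1}$, with $\lambda=\lambda_i$ and $\mu=\lambda_i/16$. Call its output $x^i$, and return $\hat x=x^K$. Each example is used in at most one phase, so the algorithm is $(\varepsilon,\delta)$-DP.

Let $y_i$ minimize $\Phi_i(x)=F_{S_i}(x)+\frac{\lambda_i}2\|x-x^{i-1}\|^2$ over $\mathcal X$, and let $y_0=x^*$. Strong convexity gives $\frac{\lambda_i}2\|x^i-y_i\|^2\le\Phi_i(x^i)-\Phi_i(y_i)$.

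Apply Lemma 5.1 with $y=y_i$, conditionally on $S_i$ and the earlier phases. In this phase $\bar\alpha^2\lesssim2^i\alpha^2$. Multiplying by four gives
$$\frac{\lambda_{i+1}}2\,\mathbb E\|x^i-y_i\|^2\le\frac{\lambda_i}2\,\mathbb E\|y_i-x^{i-1}\|^2+C2^{-i}LD\alpha. \tag{8}$$

Define $U_i=\mathbb E\big[F_{\mathcal D}(y_i)+\frac{\lambda_{i+1}}2\|y_i-x^i\|^2\big]$. We have $\Phi_i(y_i)\le\Phi_i(y_{i-1})$, and the pair $(y_{i-1},x^{i-1})$ is independent of $S_i$. Fact 2.2 therefore gives
$$\mathbb E\Big[F_{\mathcal D}(y_i)+\frac{\lambda_i}2\|y_i-x^{i-1}\|^2\Big]\le U_{i-1}+\frac{4L^2}{\lambda_in_i}\le U_{i-1}+8\cdot2^{-i}LD\alpha. \tag{9}$$

Together, (8) and (9) imply $U_i\le U_{i-1}+C2^{-i}LD\alpha$. Since $U_0\le F_{\mathcal D}(x^*)+2LD\alpha$, we get $U_K\le F_{\mathcal D}(x^*)+CLD\alpha$. Finally, Lipschitzness, Young's inequality and $4^{K+1}\ge n^2$ give
$$\mathbb EF_{\mathcal D}(x^K)\le U_K+\frac{L^2}{2\lambda_{K+1}}\le F_{\mathcal D}(x^*)+CLD\alpha .\qquad\blacksquare$$

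A run of Algorithm 2 on $m$ examples uses at most $m^2$ subgradients and $m$ projections. Theorems 5.2 and 7.1 therefore prove Theorem 1.1.
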